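\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\score}{Score}

\begin{document}

\title{From Scores to Distances: A Short Proof that\\ Projection-based Dictionary Selection Aligns with STLS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Cho, Amaral, Klishin, Oishi and Brunton on score-based dictionary selection. The theorem says that, when the least-squares coefficients split into a large and a small group, greedy backward selection and exhaustive selection discard the same items as the first step of Sequential Threshold Least Squares (STLS). Reading the score as a distance to a subspace, we settle both selection schemes at once with two one-line inequalities. The proof needs less than the original: the Rayleigh-quotient hypothesis and the bound on the residual are dropped, and the required separation factor falls from $2q-1$ to $q$, where $q$ is the number of small coefficients. The original statement contains an indexing slip. We follow the meaning given by its proof, and show by counterexample that the correction is needed.
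\end{abstract}

\textbf{MSC codes} 37M10, 62J99, 93B30

\textbf{Keywords} SINDy, STLS, Sparse Regression, Backward Variable Selection, Subset Selection

\section{Introduction}
Sparse regression is a standard way to learn governing equations from data. In Sparse Identification of Nonlinear Dynamics (SINDy), a target vector is fitted by a dictionary of candidate functions, and Sequential Threshold Least Squares (STLS) discards the candidates with small coefficients \cite{Brunton16,Zhang19}. Cho, Amaral, Klishin, Oishi and Brunton \cite{Cho25} proposed discarding them according to a \emph{score}, which measures how far the fitted signal moves when a set of items is removed. The score can be minimized over all sets of a given size, or greedily, one item at a time.

A greedy search need not find the best set, and neither search need agree with thresholding. The main theorem of Ref.~\cite{Cho25} gives conditions under which all three agree. Its proof has three parts: a coefficient formula obtained by orthonormalization, a Rayleigh-quotient estimate for the exhaustive search, and a separate expansion of the projections along the greedy path.

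In this paper, we replace the three parts by one observation. Up to normalization, the score of a set is the distance from the fitted signal to the span of the remaining items. Removing only small terms costs at most the sum of their sizes. Removing a set that contains a large term costs at least as much as removing that term alone. When the second cost exceeds the first, neither search can remove a large term.

\subsection{Related work}
The optimality of backward elimination goes back to Couvreur and Bresler \cite{Couvreur00}, who showed that it solves the subset selection problem when the residual is sufficiently small. Their bound is expressed through bisectors of pairs of subspaces (see the account in Ref.~\cite{Ament21a}). Ament and Gomes \cite{Ament21a,Ament21b} gave explicit bounds in terms of the smallest singular value $\sigma$ of the dictionary. In the notation below, Theorem~4.6 of Ref.~\cite{Ament21b}, with the small terms regarded as noise, gives greedy recovery when $\sqrt{2(2-\sigma^2)}\,q\lambda_2<\lambda_1\sigma$. The hypotheses of Ref.~\cite{Cho25} do not imply this inequality, even for orthonormal columns and $q=1$. We know of no proof of the theorem of Ref.~\cite{Cho25} other than the original one.

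Our ingredients are known. Comparing all models that contain the important variables with all models that omit one is a familiar device in statistics (e.g.\ \cite{Xiong12}). The formula for the cost of removing one item is classical; see \cite[Eq.~(3.1)]{Ament21a}, following Reeves \cite{Reeves99}, and \cite[Lemma~1]{Cho25}. Our upper bound appears in Ref.~\cite{Cho25} with an extra residual term. Our lower bound is essentially the contrapositive of Proposition~2 there, which is derived from the coefficient formula and is not used in the proof of the theorem. What we add is that each bound follows in one line from the definition of distance, and that together they give the whole theorem. No result from these papers is assumed.

\subsection{Contributions and Paper Structure}
This paper does two things.
\begin{enumerate}[(i)]
\item It gives a self-contained proof, a few lines long, of the alignment theorem under weaker hypotheses (Theorem~\ref{thm} and Corollary~\ref{cor}).
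\item It shows that the indices in the printed statement have to be corrected (Section~\ref{sec:indices}). The proof in (i) does not depend on this part.
\end{enumerate}

{\bf Paper Structure.} Section~\ref{sec:background} defines the score and the two searches. Section~\ref{sec:result} states the results, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}, with the entire proof of the theorem in Appendix~\ref{app:main}.

\section{Background}\label{sec:background}
This section recalls the setting of Ref.~\cite{Cho25}. We identify each dictionary item with its index.

\subsection{Notation}
Write $[n]=\{1,\ldots,n\}$ and $[0]=\emptyset$. The norm is Euclidean, and $\mathcal P_V$ is the orthogonal projection onto a subspace $V$, or onto the column space if $V$ is a matrix. Thus $\dist(x,V)=\min_{v\in V}\|x-v\|=\|x-\mathcal P_Vx\|$.

We fix a nonzero target $y\in\mathbb R^m$ and a dictionary matrix $D=[\mathbf d_1|\cdots|\mathbf d_n]\in\mathbb R^{m\times n}$ of full column rank. For $T\subset[n]$, let $D_T$ consist of the columns indexed by $T$, and put
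\[
V_T=\spann\{\mathbf d_j:j\notin T\},\qquad \omega_i=\dist(\mathbf d_i,V_{\{i\}}).
\]
So $V_T$ is the model space left after removing $T$.

\subsection{Sequential Threshold Least Squares}
Let $c$ be the vector of least-squares coefficients, so that $\mathcal P_Dy=Dc=\sum_jc_j\mathbf d_j$. With threshold $\lambda_1>0$, the first step of STLS keeps the set
\[
S^0=\{i\in[n]:|c_i|\geq\lambda_1\}.
\]
We write $k=|S^0|$ for the number of items kept and $q=n-k$ for the number discarded, and we assume $q\geq1$.

\subsection{Score and dictionary selection}
The score of $T\subset[n]$ is
\[
\score(D_T;D,y)=\frac{r(T)}{\|y\|},\qquad r(T)=\|\mathcal P_Dy-\mathcal P_{V_T}y\|.
\]
The denominator does not affect any comparison, so we work with $r$. At level $s$, the Exhaustive Stepwise Regressor removes a set
\begin{equation}\label{ESR}\tag{ESR}
\mathcal A_s\in\argmin_{T\subset[n],\ |T|=s}r(T).
\end{equation}
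The Greedy Backward Stepwise Regressor \cite[Algorithm~1]{Cho25} starts from $\mathcal B_0=\emptyset$ and sets
\begin{equation}\label{GBSR}\tag{GBSR}
j^t\in\argmin_{j\in[n]\setminus\mathcal B_t}r(\mathcal B_t\cup\{j\}),\qquad
\mathcal B_{t+1}=\mathcal B_t\cup\{j^t\}.
\end{equation}
After $s$ steps it has removed $\mathcal B_s=\{j^0,\ldots,j^{s-1}\}$ and retains $J^{s-1}=[n]\setminus\mathcal B_s$. In both schemes, ties may be broken arbitrarily.

\section{Theoretical result: Score and STLS}\label{sec:result}
We first state the alignment result, and then compare it with the printed statement in Ref.~\cite{Cho25}.

\subsection{Alignment to STLS}
The following theorem says for how many steps the two searches leave $S^0$ untouched.

\begin{theorem}\label{thm}
Suppose that $\|\mathbf d_j\|=1$ and $|c_j|\leq\lambda_2$ for $j\notin S^0$, and that $\omega_i>\omega>0$ for $i\in S^0$. If $1\leq s\leq q$ and
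\[
s\lambda_2\leq\lambda_1\omega,
\]
then $\mathcal A_s$ and $\mathcal B_s$ are disjoint from $S^0$. In particular, if $q\lambda_2\leq\lambda_1\omega$, then
\[
\mathcal B_q=\mathcal A_q=[n]\setminus S^0.
\]
\end{theorem}

Since $q\lambda_2\leq(2q-1)\lambda_2+2\varepsilon$ for every $\varepsilon\geq0$, the theorem of Cho et al.\ is a special case.

\begin{corollary}[{\cite[Theorem~1 and Remark~4]{Cho25}}, indices corrected]\label{cor}
Suppose that all columns are normalized, $\|y-\mathcal P_Dy\|\leq\varepsilon$, $|c_j|\leq\lambda_2$ for $j\notin S^0$, and $\omega_i>\omega>0$ for all $i$. If
\begin{equation}\label{eq:gap}
(2q-1)\lambda_2+2\varepsilon\leq\lambda_1\omega,
\end{equation}
then $\{j^0,\ldots,j^{q-1}\}=\mathcal A_{n-k}=[n]\setminus S^0$, and hence $J^{q-1}=S^0$.
\end{corollary}

\begin{remark}
Ref.~\cite{Cho25} also assumes that, whenever $|T|=n-k$ and $|T\cap S^0|=\ell$,
\begin{equation}\label{eq:rayleigh}
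(2n-2k-\ell)\lambda_2+2\varepsilon\leq\ell\sqrt{R_T}\,\lambda_1,
\end{equation}
where $R_T$ is the Rayleigh quotient of $D_{T\cap S^0}^{\top}(I-\mathcal P_{V_T})D_{T\cap S^0}$ at $(c_i)_{i\in T\cap S^0}$.\footnote{The quotient is defined only for $\ell\geq1$, and we read the condition in that range. Imposing it for $\ell=0$, with right-hand side zero, would force $\lambda_2=\varepsilon=0$, in which case Theorem~\ref{thm} applies at once.} Corollary~\ref{cor} does not need this assumption.
\end{remark}

\begin{remark}
To bound the score of a set containing a large term, the original proof uses the reverse triangle inequality and subtracts the small terms one by one. This loss produces the factor $2q-1$. Our proof restores those terms to the model instead, which can only decrease the distance. The residual plays no role because it is orthogonal to every $V_T$.
\end{remark}

\subsection{The indices in the original statement}\label{sec:indices}
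Theorem~1 of Ref.~\cite{Cho25} is printed with the hypothesis
\begin{equation}\label{eq:printed}
(2k-1)\lambda_2+2\varepsilon\leq\lambda_1\omega
\end{equation}
and the conclusion $J^{k-1}=\mathcal A_{n-k}$. Taken literally, this equates a retained set with a removed set. It fails for two orthonormal columns and $y=\mathbf d_1$, with $\lambda_1=1$ and $\lambda_2=\varepsilon=0$, since then $J^0=\{1\}$ and $\mathcal A_1=\{2\}$.

The intended meaning is clear from the last line of the original proof and from Remark~4 there. Both assert $\{j^0,\ldots,j^{k-1}\}=[n]\setminus S^0$. Thus, in the greedy argument from which \eqref{eq:printed} arises, $k$ counts the discarded items. That number is our $q$, and Corollary~\ref{cor} is the theorem with this reading.

One might instead keep $k=|S^0|$ in \eqref{eq:printed} and correct only the conclusion. Theorem~\ref{thm} then shows that the first $\min\{2k-1,q\}$ greedy removals avoid $S^0$, and it gives the full conclusion when $n\leq3k-1$. This includes $n=2k$, the only case in which $\{j^0,\ldots,j^{k-1}\}$ and $[n]\setminus S^0$ have the same size. For general $n$, however, this reading is false.

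\begin{proposition}\label{prop}
There are $D$ and $y$, with $n=50$ and $k=|S^0|=1$, that satisfy \eqref{eq:rayleigh} and the hypotheses of Corollary~\ref{cor} with \eqref{eq:printed} in place of \eqref{eq:gap}, but for which $\mathcal B_q\neq\mathcal A_q=[n]\setminus S^0$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
The alignment of greedy selection, exhaustive selection and the first step of STLS comes from a single gap in the scores: every set of small terms scores below every set containing a large term. This gap does not depend on the order of the search, so one argument covers both regressors. It holds whenever $q\lambda_2<\lambda_1\min_{i\in S^0}\omega_i$, however large the part of the target outside the span of the dictionary may be.

\appendix
\section{Collection of Proofs}\label{app:proofs}

\subsection{Proof for Theorem \ref{thm}}\label{app:main}
\begin{proof}
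Since $V_T$ lies in the column space of $D$, we have $\mathcal P_{V_T}y=\mathcal P_{V_T}\mathcal P_Dy=\mathcal P_{V_T}Dc$. Hence $r(T)=\dist(Dc,V_T)$.

If $T$ avoids $S^0$ and $|T|\leq s$, then comparing $Dc$ with $\sum_{j\notin T}c_j\mathbf d_j\in V_T$ gives
\begin{equation}\label{eq:upper}
r(T)\leq\Big\|\sum_{j\in T}c_j\mathbf d_j\Big\|\leq s\lambda_2\leq\lambda_1\omega.
\end{equation}
If $T$ contains some $i\in S^0$, then $V_T\subset V_{\{i\}}$ and $Dc-c_i\mathbf d_i\in V_{\{i\}}$, so
\begin{equation}\label{eq:lower}
r(T)\geq\dist(Dc,V_{\{i\}})=\dist(c_i\mathbf d_i,V_{\{i\}})=|c_i|\omega_i>\lambda_1\omega.
\end{equation}
Thus, among candidate sets of size at most $s$, every minimizer of $r$ avoids $S^0$ as soon as one candidate does. There are $q\geq s$ indices outside $S^0$, so \eqref{ESR} has such a candidate at level $s$. So does \eqref{GBSR} at each step $t<s$: by induction $\mathcal B_t$ consists of $t<q$ of these indices, and one more can be added. Hence $\mathcal A_s$ and $\mathcal B_s$ avoid $S^0$. When $s=q$, both equal $[n]\setminus S^0$ by cardinality.
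\end{proof}

\subsection{Proof for Proposition \ref{prop}}
\begin{proof}
Let $\mathbf e_1,\ldots,\mathbf e_{50}$ be orthonormal in $\mathbb R^{51}$. Put
\[
a_j=1,\quad z_j=\frac{59+j}{10}\,(1.1)^{j-1}\quad(j\leq47),\qquad
a_j=1000,\quad z_j=0\quad(j=48,49),
\]
\[
\mathbf v=7\mathbf e_{50}+\sum_{j=1}^{49}a_j\mathbf e_j,\qquad
y=150\,\mathbf v+\sum_{j=1}^{49}a_j(1-z_j)\mathbf e_j.
\]
Take $\mathbf d_j=\mathbf e_j$ for $j\leq49$ and $\mathbf d_{50}=\mathbf v/\|\mathbf v\|$, with $\lambda_1=150\|\mathbf v\|$, $\lambda_2=1000$, $\varepsilon=0$ and $\omega=\lambda_2/\lambda_1$. We use the bounds $1.1^{45}<73$ and $80<1.1^{46}<81$.

\smallskip\noindent$\bullet$ (Hypotheses) We have $1<z_1<\cdots<z_{47}<859$. So $|c_j|\leq\lambda_2$ for $j\leq49$, $c_{50}=\lambda_1$ and $S^0=\{50\}$. The numbers $\omega_{50}=7/\|\mathbf v\|$ and $\omega_j=7/(49+a_j^2)^{1/2}$, $j\leq49$, all exceed $\omega=20/(3\|\mathbf v\|)$, and \eqref{eq:printed} holds with equality. The sets in \eqref{eq:rayleigh} are $T=[50]\setminus\{j\}$ with $j\leq49$. For these, $\ell=1$ and
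\[
\sqrt{R_T}\,\lambda_1=150\|\mathbf v-a_j\mathbf e_j\|\geq150\lambda_2>97\lambda_2=(2n-2k-1)\lambda_2.
\]

\smallskip\noindent$\bullet$ (Exhaustive search) The coordinates of $y$ along $\mathbf e_{48}$ and $\mathbf e_{49}$ both equal $151\lambda_2$, so $r([50]\setminus\{j\})\geq151\lambda_2$ for $j\leq49$. Since $r([49])\leq49\lambda_2$, we get $\mathcal A_{49}=[49]$.

\smallskip\noindent$\bullet$ (Greedy search) For real $u$,
\[
y-(151-u)\mathbf v=7(u-1)\mathbf e_{50}+\sum_{j=1}^{49}a_j(u-z_j)\mathbf e_j.
\]
Hence, for $T\subset[49]$, we have $r(T)^2=\min_uf_T(u)$ and $r(T\cup\{50\})^2=f_T(151)$, where
\[
f_T(u)=49(u-1)^2+\sum_{j\in T}a_j^2(u-z_j)^2.
\]
For $0\leq t\leq46$, put $W_t=49+t$ and $\mu_t=1.1^t$. Then $z_{t+1}-\mu_t=(W_t+1)\mu_t/10$, so the weighted mean $(W_t\mu_t+z_{t+1})/(W_t+1)$ equals $1.1\mu_t$. By induction,
\[
f_{[t]}(u)=r([t])^2+W_t(u-\mu_t)^2.
\]
Adding $j$ to $[t]$ therefore increases $r^2$ by $W_ta_j^2(z_j-\mu_t)^2/(W_t+a_j^2)$ if $t<j\leq49$, and by $W_t(151-\mu_t)^2$ if $j=50$. Divided by $W_t\mu_t^2$, the increase is
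\[
\begin{cases}
(50+t)/100\leq0.96, & j=t+1,\\
\text{greater than }(50+t)/100, & t+1<j\leq47,\\
10^6/(10^6+W_t)>0.99, & j=48,49,\\
(151/\mu_t-1)^2, & j=50.
\end{cases}
\]
For $t\leq45$ the last value exceeds $1$, so \eqref{GBSR} removes $1,\ldots,46$ in order. For $t=46$ it is below $0.8$, while all other values are at least $0.96$. Thus $j^{46}=50$, and $\mathcal B_{49}\neq\mathcal A_{49}$.
\end{proof}

\end{document}
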